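\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\app}[3]{\section*{Appendix #1}
\begin{center}{\small #3}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{#2}\setcounter{equation}{0}\setcounter{lem}{0}}

\begin{document}
\title[Adaptive tracking when the serial correlation is ignored]
{On the asymptotic behavior of adaptive tracking when the serial correlation is ignored}
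\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least squares self-tuning regulator of an $\mathrm{ARX}(p,0)$ process whose noise is treated as white although it is autoregressive, with polynomial $A$. We identify the only possible limit of the estimator, at which the Durbin-Watson statistic tends to $2$, and we give conditions for almost sure convergence. Our main result is a sharp positive real condition. For large $p$ and generic $A$, the regulator is governed by the minimum of $\Re A$ on the circle whose radius is the decay rate of the noise correlations. If this minimum is negative, the estimator almost surely has no limit. If it is positive, the estimator converges with positive probability, more slowly than $n^{-1/2}$ when the minimum is below $1/2$. For first-order noise with parameter $\rho$, this transition occurs at $\rho^2=1/2$.
\end{abstract}

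\maketitle

\section{Introduction and Motivation}

The self-tuning regulator of \AA str\"om and Wittenmark \cite{AW} is well understood when its model of the noise is correct, see Guo and Chen \cite{GC}, Bercu and V\'azquez \cite{BV} and, for an unknown input gain, Liu \cite{Liu}. In their work on the Durbin-Watson statistic, Bercu, Portier and V\'azquez \cite{BPV}, \cite{BPV2} consider a process driven by first-order autoregressive noise. They mention in \cite{BPV} the naive strategy which treats this noise as white, state that it is biased, and replace it by a regulator with two more parameters. However, the naive strategy is the one in use before any serial correlation has been detected. It is therefore natural to ask what it does. Does it settle at a biased value, at what speed, and what does the Durbin-Watson statistic then show?

We address these questions for the process given, for $n\geq 0$, by
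\begin{equation}\label{ARX}
X_{n+1}=\theta^t\varphi_n+U_n+\veps_{n+1},\qquad A(R)\veps_{n+1}=V_{n+1},
\end{equation}
where $\varphi_n=(X_n,\ldots,X_{n-p+1})^t$ and $R$ is the backward shift. The real polynomial $A$ has degree $q\geq 1$, satisfies $A(0)=1$, and is causal, meaning that it has no zero in the closed unit disc. The model of \cite{BPV} is $A(z)=1-\rho z$. Throughout, the $V_n$ are independent with distribution $\mathcal N(0,\sigma^2)$, $(\cF_n)$ is their filtration, $X_n=\veps_n=0$ for $n\leq 0$, and the reference trajectory is zero.

The naive regulator implicitly fits a moving average of order $p$ to the noise by pseudo-linear regression. When the noise really is a moving average $C(R)V$ of order $p$, Ljung \cite{Ljung} derived the sufficient condition $\Re(1/C)>1/2$ on the unit circle. In that case local stability needs no condition, as all the eigenvalues of the linearized algorithm equal $-1$, see Stoica, Holst and S\"oderstr\"om \cite{SHS}. An autoregressive noise belongs to none of these models, and much less is known. Praly \cite{Praly} proved boundedness for a modified algorithm. Regalia, Mboup and Ashari \cite{RMA} studied the existence of stationary points of undermodelled pseudo-linear regressions. The closest work is that of Cantor and Findley \cite{CF}, whose convergence results for misspecified first-order moving averages correspond to $p=1$. We know of no sharp condition for higher orders.

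Let $1/r$ be the smallest modulus of the zeros of $A$, so that $0<r<1$. The noise is within distance $r^{p+o(p)}$ of a moving average of order $p$, and one might expect the misspecification to be harmless for large $p$. We show that it is not. For generic $A$ and large $p$, both the possibility of convergence and its speed are decided by
\begin{equation}\label{LINF}
\lambda_\infty=\min_{|z|=r}\Re A(z).
\end{equation}
The classical thresholds $0$ and $1/2$ thus become sharp once the unit circle is replaced by the circle of radius $r$.

Section 2 describes the regulator. Section 3 identifies its limit and gives conditions for almost sure convergence. Section 4 contains the sharp condition and the rates. Section 5 deals with the Durbin-Watson statistic, and Section 6 with two examples. The technical proofs are in four appendices.

\section{Estimation and Adaptive Control}

The naive strategy is given by
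\begin{equation}\label{LS}
U_n=-\wh\theta_n^{\,t}\varphi_n,\qquad
\wh\theta_{n+1}=\wh\theta_n+S_n^{-1}\varphi_n\bigl(X_{n+1}-U_n-\wh\theta_n^{\,t}\varphi_n\bigr),
\end{equation}
where $S_n=I_p+\sum_{k=0}^n\varphi_k\varphi_k^t$ and $\wh\theta_0$ is any deterministic vector. No projection, monitoring or excitation is used. With $c_n=\wh\theta_n-\theta$, the closed loop is
\begin{equation}\label{LOOP}
X_{n+1}=\veps_{n+1}-c_n^t\varphi_n,\qquad c_{n+1}=c_n+S_n^{-1}\varphi_nX_{n+1}.
\end{equation}
We denote by $\cE$ the event that $\wh\theta_n$ converges in $\dR^p$.

For a function $g$ on the unit circle, $\int g$ is its mean, $[g]_k$ its $k$th Fourier coefficient, and $\|g\|_1=\sum_k|[g]_k|$. To $c\in\dR^p$ we associate the polynomial $C$ with coefficient vector $(1,c^t)$. If $C$ is causal and the estimation error is frozen at $c$, the output has asymptotic autocovariances $\sigma^2\gamma_k(c)$, where
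$$\gamma_k(c)=\bigl[\,|AC|^{-2}\bigr]_k.$$

\section{Almost sure convergence}

It was observed in \cite{AW} that a self-tuner which settles must cancel the first autocovariances of its output. The following lemma is a case of the spectral approximation theorem of Georgiou and Lindquist \cite{GL}.

\begin{lem}\label{L-EQ}
There is a unique $c_*\in\dR^p$ such that $C_*$ is causal and $\gamma_1(c_*)=\cdots=\gamma_p(c_*)=0$.
\end{lem}

Let $\gamma=\gamma_0(c_*)$. The next result does not assume that the closed loop is stable.

\begin{thm}\label{T-LIM}
Almost surely on $\cE$, we have $\wh\theta_n\to\theta+c_*$, $S_n/n\to\sigma^2\gamma I_p$ and
\begin{equation}\label{COST}
\lim_{n\to\infty}\frac1n\sum_{k=1}^nX_k^2=\sigma^2\gamma=\frac{\sigma^2}{1+|c_*|^2}\int|A|^{-2}.
\end{equation}
\end{thm}
\noindent{\bf Proof.} Both results are proved in Appendix A. \qed

\medskip
Our condition for almost sure convergence involves the constants
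$$\alpha=\max_{|z|=1}|C_*(z)-1|,\qquad \Delta^2=\int|A^{-1}-C_*|^2,\qquad \kappa^2=1-\frac1\gamma .$$

\begin{thm}\label{T-AS}
We have $\dP(\cE)=1$ as soon as $\alpha<1$ and
\begin{equation}\label{COND}
\alpha^2+\frac{\Delta^2}{(1-\alpha)^2}+2(1+\alpha)\kappa\sqrt p<1.
\end{equation}
If $\Re A>1/2$ on the unit circle, this holds for all large $p$.
\end{thm}
\noindent{\bf Proof.} See Appendix B. \qed

\begin{rem}
The inequality $\alpha<1$ is Ljung's condition for $C_*$. The other two terms in \eqref{COND} account for the misspecification.
\end{rem}

\section{A sharp positive real condition}

Let $M_p$ be the Jacobian matrix at $c_*$ of the map $c\mapsto-\gamma^{-1}(\gamma_1(c),\ldots,\gamma_p(c))$. Differentiating under the integral gives
\begin{equation}\label{DEFM}
(M_p)_{ij}=[g]_{i-j}+[g]_{-i-j},\qquad g=\frac{\Psi}{\gamma C_*},\qquad \Psi=|AC_*|^{-2}.
\end{equation}
Denote by $\lambda_p$ the smallest real part of the eigenvalues of $M_p$.

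\begin{thm}\label{T-RATE}
If $\lambda_p<0$, then $\dP(\cE)=0$. If $\lambda_p>0$, then $\dP(\cE)>0$ and, almost surely on $\cE$,
\begin{equation}\label{RATE}
\limsup_{n\to\infty}\frac{\log|\wh\theta_n-\theta-c_*|}{\log n}=-\min\Bigl(\lambda_p,\frac12\Bigr).
\end{equation}
\end{thm}
\noindent{\bf Proof.} See Appendix C. \qed

\medskip
We now come to our main result, for which we introduce the assumption
\begin{itemize}
\item[(H)] $A$ is not an even polynomial and has at most two distinct zeros of modulus $1/r$.
\end{itemize}
Multiple zeros are allowed. This assumption always holds for $q=1$, and it holds for almost every $A$ of any given degree.

\begin{thm}\label{T-SPEC}
We always have $\liminf_{p\to\infty}\lambda_p\geq\lambda_\infty$. Under {\rm (H)},
$$\lim_{p\to\infty}\lambda_p=\lambda_\infty=\min_{|z|=r}\Re A(z).$$
\end{thm}
\noindent{\bf Proof.} See Appendix D. \qed

\medskip
The two theorems together give the following classification.

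\begin{cor}\label{C-MAIN}
Assume {\rm (H)}. For all large $p$, whatever $\theta$ and $\wh\theta_0$,
\begin{enumerate}
\item if $\lambda_\infty<0$, then $\wh\theta_n$ almost surely does not converge;
\item if $0<\lambda_\infty<1/2$, it converges with positive probability, and the exponent in \eqref{RATE} is $-\lambda_p>-1/2$;
\item if $\lambda_\infty>1/2$, it converges with positive probability, and the exponent in \eqref{RATE} is $-1/2$.
\end{enumerate}
\end{cor}

\begin{rem}
Suppose that the noise filter $1/A$ is replaced by its Taylor polynomial of large degree $p$. Then $\Psi=1$ and the matrix \eqref{DEFM} is triangular, with all its eigenvalues equal to $1$. Restoring the exponentially small tail thus moves the spectrum by an amount of order one. The mechanism is the spectral instability of large Jordan blocks, studied for perturbations supported in a fixed corner by Davies and Hager \cite{DH}. Here a polynomial in a Jordan block is perturbed along its whole antidiagonal, and the size of the perturbation is set by the feedback loop.
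\end{rem}

\begin{rem}
When $\lambda_p>0$ and Theorem \ref{T-AS} does not apply, we prove that $\dP(\cE)>0$, not that $\dP(\cE)=1$. The critical case $\lambda_p=0$ is not treated.
\end{rem}

\section{On the Durbin-Watson statistic}

Consider the residuals $\wh\veps_k=X_k-U_{k-1}-\wh\theta_n^{\,t}\varphi_{k-1}$ and the statistics
$$\wh D_n(j)=\frac{\sum_{k=j+1}^n(\wh\veps_k-\wh\veps_{k-j})^2}{\sum_{k=1}^n\wh\veps_k^{\,2}},\qquad j\geq1 .$$
The Durbin-Watson statistic is $\wh D_n(1)$.

\begin{thm}\label{T-DW}
Almost surely on $\cE$, $\wh D_n(j)$ tends to $2(1-\gamma_j(c_*)/\gamma)$. In particular, whatever the polynomial $A$,
$$\lim_{n\to\infty}\wh D_n(j)=2,\qquad 1\leq j\leq p.$$
\end{thm}
\noindent{\bf Proof.} See Appendix A. \qed

\medskip
Hence the estimator $1-\wh D_n(1)/2$ of the serial correlation, which is consistent under the control of \cite{BPV}, tends to zero whenever the naive regulator settles.

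\section{Two Examples}

We begin with the noise of \cite{BPV}.

\begin{cor}
Let $A(z)=1-\rho z$ with $0<|\rho|<1$.
\begin{enumerate}
\item We have $\dP(\cE)>0$ for every $p$. Moreover, $\dP(\cE)=1$ for every $p$ if $|\rho|\leq 9/20$, and for all large $p$ if $|\rho|<1/2$.
\item Almost surely on $\cE$, we have $\wh\theta_n\to\theta+(\rho,\rho^2,\ldots,\rho^p)^t$, the cost \eqref{COST} is $\sigma^2/(1-\rho^{2(p+1)})$, and
$$\wh D_n(1)\to2,\qquad \wh D_n(p+1)\to2(1-\rho^{p+1}).$$
\item We have $\lambda_p\to1-\rho^2$. For large $p$, the exponent in \eqref{RATE} equals $-1/2$ if $\rho^2<1/2$ and is strictly larger if $\rho^2>1/2$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\varrho=\rho^{p+1}$. Since $(1-\rho z)\sum_{k=0}^p\rho^kz^k=1-\varrho z^{p+1}$, Lemma \ref{L-EQ} gives
$$C_*(z)=\sum_{k=0}^p\rho^kz^k,\qquad \gamma=\frac1{1-\varrho^2},\qquad \Psi(z)=\gamma\sum_{k\in\mathbb Z}\varrho^{|k|}z^{k(p+1)}.$$
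This yields (2), while (3) follows from Theorem \ref{T-SPEC} with $r=|\rho|$.

The coefficients of $(1-\varrho^2)g$ of indices $0,1,-p-1,-p$ are $1,-\rho,\varrho,-\rho\varrho$, and the others vanish between $-2p$ and $p-1$. Therefore
$$M_p=(I_p-\varrho E)^{-1}(I_p-\rho J),$$
where $J$ is the lower shift matrix and $E$ reverses the coordinates. If $M_px=\mu x$ with $x\neq 0$, then
$$\Re\mu=\frac{\Re\bigl(x^*(I_p-\rho J)x\bigr)}{x^*(I_p-\varrho E)x}\geq\frac{1-|\rho|}{1+|\varrho|}>0,$$
so that $\dP(\cE)>0$. Finally, $\alpha=\sum_{k=1}^p|\rho|^k$, $\kappa=|\varrho|$ and $\Delta^2=\varrho^2/(1-\rho^2)$. The left side of \eqref{COND} increases with $|\rho|$. At $|\rho|=9/20$ it is below $0.96$ for $p=1$ and below $0.94$ for $p=2$. For $p\geq3$ it is below $0.992$, because $\alpha\leq9/11$, $\Delta^2\leq 0.00211$ and $\kappa\sqrt p\leq0.0711$. For $|\rho|<1/2$, we have $\Re A>1/2$ on the unit circle.
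\end{proof}

For instance, \cite{BPV} simulates the case $p=1$, $\theta=8/5$, $\rho=-4/5$. On $\cE$, the naive estimator tends to $4/5$ and the Durbin-Watson statistic to $2$. An explosive plant with strongly correlated noise is thus reported as a stable plant with no first-order correlation.

Next, let $A(z)=(1-\rho z)^2$ with $1/2\leq\rho^2<1$. Assumption (H) holds and
$$\lambda_\infty=\min_{|x|\leq1}\bigl(1-2\rho^2x+\rho^4(2x^2-1)\bigr)=\frac12-\rho^4.$$
If $|\rho|>2^{-1/4}$ and $p$ is large, the naive estimator almost surely has no limit. If $2^{-1/2}<|\rho|<2^{-1/4}$ and $p$ is large, it converges with positive probability, although $\Re A$ takes negative values on the unit circle.

\app{A}{1}{PROOFS OF THE RESULTS ON THE LIMIT}

We take $\sigma=1$ in all the proofs. Rescaling the data replaces $I_p$ in $S_n$ by a positive multiple, which only changes constants. Auxiliary notation is local to each appendix, and asymptotic statements on random sequences hold almost surely.

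We set $V_n=0$ for $n\leq0$, write $Gx$ for $G(R)x$, and let $\langle x,x'\rangle_n=\sum_{k=1}^nx_kx'_k$, with norm $\|\cdot\|_n$. If $G$ has summable Taylor coefficients, then $\|Gx\|_n\leq\|G\|_\infty\|x\|_n$. By polynomial approximation, on a single event of probability one,
\begin{equation}\label{ERG}
\frac1n\langle GV,G'V\rangle_n\to\int G\,\overline{G'}
\end{equation}
for all such $G,G'$ with real coefficients. Denote
$$X^*=(AC_*)^{-1}V,\qquad s_n=1+\|X\|_n^2,\qquad d_n=\det S_n,$$
and $f_n=\varphi_n^tS_n^{-1}\varphi_n=1-d_{n-1}/d_n$. The vector $c_n$ minimizes
$$\ell_n(c)=|c-c_0|^2+\sum_{k=1}^n(\veps_k-c^t\varphi_{k-1})^2,$$
and $\ell_n(0)=\cO(n)$. With $\ell_n=\ell_n(c_n)$, the usual least squares identities read
\begin{equation}\label{LSID}
\ell_n(c)=\ell_n+(c-c_n)^tS_{n-1}(c-c_n),\qquad \ell_{n+1}-\ell_n=(1-f_n)X_{n+1}^2.
\end{equation}

\noindent{\bf Proof of Lemma \ref{L-EQ}.} Following \cite{GL}, consider $\int(Q-|A|^{-2}\log Q)$ on the cone of nonnegative cosine polynomials $Q$ of degree at most $p$. This functional is strictly convex, lower semicontinuous and coercive, so it has a unique minimizer. If the minimizer vanished somewhere, then $\int1/Q=\infty$ and the derivative in the direction of the constant $1$ would be $-\infty$. The minimizer is therefore the unique positive critical point, characterized by
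$$\bigl[\,|A|^{-2}/Q\bigr]_0=1,\qquad \bigl[\,|A|^{-2}/Q\bigr]_k=0\quad(1\leq k\leq p).$$
By the Fej\'er-Riesz theorem, a positive $Q$ is in a unique way a positive multiple of $|C|^2$ with $C$ causal and $C(0)=1$. The lemma follows. \qed

\medskip
\noindent{\bf Proof of Theorems \ref{T-LIM} and \ref{T-DW}.} Suppose that $c_n\to c$. By \eqref{LSID}, $c_n^tS_{n-1}c_n=\cO(n)$, so $\|(C-1)X\|_n^2=\cO(n)+o(s_n)$. By \eqref{LOOP}, $\|CX-\veps\|_n^2=o(s_n)+\cO(1)$. Hence $s_n=\cO(n)+o(s_n)$, which gives
\begin{equation}\label{APPROX}
s_n=\cO(n),\qquad \|ACX-V\|_n^2=o(n).
\end{equation}
Along a subsequence, $n^{-1}\sum_{k\leq n}X_kV_{k-j}$ has a limit $b_j$ for every $j\in\mathbb Z$. The strong law for martingales gives $b_j=0$ for $j<0$, and Bessel's inequality gives $\sum b_j^2<\infty$. Correlate $ACX-V$ with the shifts of $V$. Boundary terms are negligible since $X_n=\cO(\sqrt n)$ and $V_n=o(\sqrt n)$, and \eqref{APPROX} yields $A(z)C(z)\sum_jb_jz^j=1$. Thus $1/(AC)$ has square summable Taylor coefficients, and $C$ is causal.

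It follows that $\|X-(AC)^{-1}V\|_n^2=o(n)$. Since $\wh\veps_k=X_k+(c_{k-1}-c_n)^t\varphi_{k-1}$, we also have $\|\wh\veps-X\|_n^2=o(n)$. Divide the normal equation $\sum_{k\leq n}\varphi_{k-1}\wh\veps_k=c_n-c_0$ by $n$. By \eqref{ERG}, $\gamma_j(c)=0$ for $1\leq j\leq p$, so $c=c_*$. All the stated limits now follow from \eqref{ERG}. Finally, $\int|A|^{-2}=\int\Psi|C_*|^2=\gamma(1+|c_*|^2)$. \qed

\medskip
We shall also need to describe $C_*$ for large $p$. Let $H_p$ be the Taylor polynomial of degree $p$ of $1/A$, let $B_p=1-AH_p$, and let $\tau_p=\|B_p\|_1$. The polynomial $B_p$ only contains the powers $p+1,\ldots,p+q$.

\begin{lem}\label{L-LARGE}
As $p\to\infty$, we have $\tau_p^{1/p}\to r$, $\|AC_*-1+B_p\|_1=\cO(\tau_p^2)$ and $\gamma=1+\cO(\tau_p^2)$.
\end{lem}

\begin{proof}
As $B_p=A(A^{-1}-H_p)$, we have $\limsup\tau_p^{1/p}\leq r$. As $B_p=1$ at a zero of $A$ of modulus $1/r$, we have $\tau_p\geq r^{p+q}$.

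Let $\Pi$ be the Fourier projection on the span of $z,\ldots,z^p$, and try $C=H_p+\delta$ with $\delta$ a real polynomial in this span. The norm $\|\cdot\|_1$ is submultiplicative. Hence, for $\|u\|_1\leq1/2$,
$$|1+u|^{-2}=1-u-\bar u+\mathcal Q(u),\qquad \|\mathcal Q(u)\|_1\leq K\|u\|_1^2,$$
with $K$ absolute. Taking $u=A\delta-B_p$, the equation $\Pi|AC|^{-2}=0$ becomes
$$\delta=\Pi\bigl(A^{-1}\,\Pi\mathcal Q(A\delta-B_p)\bigr).$$
For some $K'$ independent of $p$ and all large $p$, the right side maps the ball $\|\delta\|_1\leq K'\tau_p^2$ continuously into itself. Brouwer's theorem provides a solution. The corresponding $C$ is causal because $\|AC-1\|_1<1$, so $C=C_*$. The estimate of $\gamma$ follows from $[u]_0=0$.
\end{proof}

\app{B}{2}{PROOF OF THE ALMOST SURE CONVERGENCE}

The condition $\Re A>1/2$ means that $|A^{-1}-1|<1$. By Lemma \ref{L-LARGE}, $\alpha$ tends to $\|A^{-1}-1\|_\infty$, while $\Delta$ and $\kappa$ are $\cO(\tau_p)$. This gives the last assertion of Theorem \ref{T-AS}. We now assume \eqref{COND} and set $\bar x=\Delta^2/(1-\alpha)^2<1$. We write $X_k=V_k+\pi_k$, where $\pi_k$ is $\cF_{k-1}$-measurable.

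\medskip
\noindent{\bf Step 1. A bound on $f_n$.} Let $e_n^+$ and $e_n^-$ be the minima of $\sum_jb_j^2+\|bX\|_n^2$ over real polynomials $b$ of degree at most $p$, under the constraints $b_0=1$ and $b_p=1$ respectively. Both sequences are nondecreasing and at least $1$, and $e_n^+\leq s_n$. The matrix of this quadratic form has $S_n$ as upper left block and $S_{n-1}$ as lower right block. Computing its determinant in two ways gives $e_n^+d_{n-1}=e_n^-d_n$, an identity known from fast least squares filters \cite{CK}. With \eqref{LSID}, we obtain
\begin{equation}\label{LATT}
1-f_n=\frac{e_n^-}{e_n^+}\geq\frac{e_n^-}{s_n},\qquad
\log\frac{s_{n+1}}{s_n}\leq\frac{X_{n+1}^2}{s_n}\leq\frac{\ell_{n+1}-\ell_n}{e_n^-}.
\end{equation}
As in \eqref{LSID}, $e_{k+1}^+-e_k^+=(1-f_k)(V_{k+1}+\pi'_k)^2$ for some $\cF_k$-measurable $\pi'_k$. By the strong law for martingales, the sum of the cross terms is $o(\sum(1-f_k)\pi_k'^2)+\cO(1)$. The inequality of arithmetic and geometric means then gives
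\begin{equation}\label{FORW}
e_n^+\geq\sum_{k<n}(1-f_k)-o(n)\geq n\,d_{n-1}^{-1/n}-o(n).
\end{equation}

Since $d_n\leq s_n^p$, \eqref{LATT} gives $\log d_n=\cO(n)$, so $e_n^+\to\infty$. Then $e_n^-\to\infty$ too. Otherwise, a limit point $b\neq0$ of the minimizers would make $bX$ square summable, and dividing $b$ by its lowest monomial would bound $e_n^+$.

Now \eqref{LATT} gives $\log d_n=o(n)$, and \eqref{FORW} gives $e_n^+\geq n-o(n)$. Since $\sum_{k\leq n}f_k\leq\log d_n$, there are integers $k_n\leq n$ with $k_n\sim n$ and $f_{k_n}\to0$. Thus $e_n^-\geq e_{k_n}^-\geq n-o(n)$. A last use of \eqref{LATT}, with summation by parts, yields
\begin{equation}\label{FN}
1-f_n\geq(1-o(1))\frac n{s_n},\qquad \sum_{k\leq n}f_k=\cO(\log n).
\end{equation}

\noindent{\bf Step 2. Stability.} Let $x_n=1-n/s_n$, so that $-o(1)\leq x_n<1$. For every real $t$,
$$\veps-t(C_*-1)X=V+(A^{-1}-C_*)V+(C_*-1)(V-tX).$$
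Take $t=n/s_n$. We have $\langle V,X\rangle_n=n+o(s_n)$ and $\langle V,R^jX\rangle_n=o(s_n)$ for $j\geq1$. Hence the last two terms have scalar product $o(n)$ with $V$, and $\|V-tX\|_n^2=nx_n+o(n)$. As $\ell_n\leq\ell_n(tc_*)$,
\begin{equation}\label{COMP}
\frac{\ell_n}n-1\leq\Bigl(\Delta+\alpha\sqrt{\max(x_n,0)}\Bigr)^2+o(1).
\end{equation}
Fix $x'\in(\bar x,1)$. Choose $\chi>1$ and $\eta>0$ such that $\chi(\Delta+\alpha\sqrt x)^2\leq x-2\eta$ on $[x',1]$. Set $\phi(x)=-\log(1-x)-x$ and
$$W_n=\log\frac{s_n}n-\chi\Bigl(\frac{\ell_n}n-1\Bigr),\qquad w_n=\chi(1-f_n)-\frac{n+1}{s_n}.$$
By \eqref{FN}, $0\leq w_n\leq\chi$ eventually. By \eqref{LSID},
$$(n+1)(W_{n+1}-W_n)\leq-w_nX_{n+1}^2-1+\chi\ell_n/n.$$
Since $V_k=\cO(\sqrt{\log k})$, we eventually have $X_k^2\geq1+\zeta_k$, where
$$\zeta_k=(V_k^2-1+2\pi_kV_k)\mathbf 1_{\{|\pi_k|\leq\log k\}}$$
is a martingale difference with conditional variance $\cO(\log^2k)$. The series with terms $w_n\zeta_{n+1}/(n+1)$, $f_n/n$ and $1/(ns_n)$ all converge. Therefore
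$$W_{n+1}-W_n\leq\frac{\phi(x_n)-W_n}{n+1}+m_n,$$
where $\sum m_n$ converges and $\phi(x_n)-W_n=\chi(\ell_n/n-1)-x_n$ is bounded.

By \eqref{COMP}, for large $n$, the inequality $x_n\geq x'$ implies $W_n\geq\phi(x_n)+\eta$. If $x_n<x'$ and $n$ is large, then $\phi(x_n)\leq\phi(x')$. Thus $\phi(x_n)-W_n\leq-\eta$ whenever $W_n\geq\phi(x')+\eta$. The excursions of $W_n$ above this level are then finite, with heights tending to zero. So $\limsup W_n\leq\phi(x')+\eta$, which gives $\limsup x_n\leq x'$. Letting $x'$ decrease to $\bar x$ and using \eqref{FN},
\begin{equation}\label{STAB}
s_n=\cO(n),\qquad \limsup f_n\leq\bar x.
\end{equation}
Successive Schur complements give $d_n\geq(e_{n-p}^+)^p$. Hence all the eigenvalues of $S_n$ are of exact order $n$. By \eqref{LSID} and \eqref{LOOP}, $(c_n)$ is bounded and
\begin{equation}\label{VAR}
\sum_{k\leq n}|c_{k+1}-c_k|=\cO(\log n).
\end{equation}

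\noindent{\bf Step 3. The effect of the misspecification.} Let $\delta_k=c_k-c_*$, $u_k=\delta_{k-1}^t\varphi_{k-1}$ and $Z=X-X^*$, so that $C_*Z=-u$. We claim that
\begin{equation}\label{ANGLE}
|\langle u,X^*\rangle_n|\leq\kappa\sqrt p\,\|u\|_n\|Z\|_n+o(n).
\end{equation}
Write $X^*=V+\pi^*$. As $\langle u,V\rangle_n=o(n)$, it is enough to bound $\langle u,\pi^*\rangle_n$.

Cut time into the blocks $(j^3,(j+1)^3]$. Discard the last incomplete block, and those on which $\delta_{k-1}$ oscillates by more than $j^{-1/2}$. By \eqref{VAR}, their total length is $\cO(n^{5/6}\log n)$. Since $\pi_k^*=\cO(\sqrt{\log k})$, they contribute $o(n)$ by the Cauchy-Schwarz inequality. On each remaining block $I$, replace $u_k$ by $\wh u_k=\delta^t\varphi_{k-1}$, where $\delta$ is the first value of $\delta_{k-1}$ on $I$. The total squared error is $o(n)$.

We may suppose that $\delta\neq0$. Let $\varphi_k^*$ be the regressor built from $X^*$, and set
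$$P_k=\delta^t\varphi^*_{k-1},\qquad z_I=\sum_{k\in I}|\varphi_{k-1}-\varphi_{k-1}^*|^2.$$
The block averages of the products of coordinates of $(\varphi^*_{k-1},\pi_k^*)$ have variance $\cO(j^{-2})$, so they converge almost surely. By the definition of $c_*$, uniformly in $\delta$,
$$\|P\|_I^2\sim\gamma|\delta|^2|I|,\qquad \|\pi^*\|_I^2\sim(\gamma-1)|I|,\qquad \langle P,\pi^*\rangle_I=|\delta|\,o(|I|).$$
The sine of the angle between $\wh u$ and $P$ is at most $\|\wh u-P\|_I/\|P\|_I\leq|\delta|\sqrt{z_I}/\|P\|_I$. Decomposing $\wh u$ along $P$ and its orthogonal complement, we get
$$|\langle\wh u,\pi^*\rangle_I|\leq\|\wh u\|_I\Bigl(o\bigl(\sqrt{|I|}\bigr)+(\kappa+o(1))\sqrt{z_I}\Bigr).$$
Since $\sum_Iz_I\leq p\|Z\|_n^2$, summing over the blocks proves \eqref{ANGLE}.

\medskip
\noindent{\bf Step 4. Conclusion.} We have $\ell_n(c_*)=\|X+u\|_n^2+\cO(1)$. Hence \eqref{LSID} gives
$$\delta_n^tS_{n-1}\delta_n=\|Z+u\|_n^2-\|Z\|_n^2+2\langle u,X^*\rangle_n+\sum_{k=1}^nf_{k-1}X_k^2+\cO(1).$$
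Here $\|Z+u\|_n\leq\alpha\|Z\|_n$ and $\|u\|_n\leq(1+\alpha)\|Z\|_n$. By \eqref{FN}, $\sum_{k\leq n}f_{k-1}(X_k^*)^2=\cO(\log^2n)$, so \eqref{STAB} bounds the last sum by $\bar x\|Z\|_n^2+o(n)$. Combining this with \eqref{ANGLE} and \eqref{COND}, we obtain $\delta_n^tS_{n-1}\delta_n\leq o(n)$. Thus $\delta_n\to0$. \qed

\app{C}{3}{PROOF OF THE RATES OF CONVERGENCE}

We prove Theorem \ref{T-RATE}. We use the Poisson equation method \cite{BMP} and, as Pemantle \cite{Pem} and Brandi\`ere and Duflo \cite{BD} do for unstable equilibria, the distance to an invariant manifold. The letter $K$ denotes deterministic constants.

\medskip
\noindent{\bf Step 1. Reduction to a martingale perturbation.} The vector
$$\xi_n=(X_n,\ldots,X_{n-p},\veps_n,\ldots,\veps_{n-q+1})^t$$
satisfies $\xi_{n+1}=F(c_n)\xi_n+eV_{n+1}$, where $e$ is a fixed vector, $F$ is affine, and $F(c_*)$ has spectral radius less than $1$. Let $T_n=S_{n-1}/n$ and $y_n=(c_n-c_*,T_n-\gamma I_p)$.

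Choose a norm and a small compact neighborhood $\cU$ of $y=0$ near which $T$ is invertible and $F(c)$ is a uniform contraction. For a suitable $K_0\geq1$, the bound $|\xi_n|\leq K_0\log n$ passes from $n$ to $n+1$ whenever $y_n\in\cU$ and $|V_{n+1}|\leq\log n$. Call $n$ \emph{good} if this bound holds and $y_n\in\cU$. Let $\Sigma(c)$ be the stationary covariance of $\xi$ for frozen $c$, and let $\Xi_n=\xi_n\xi_n^t$. On $\cE$, Appendix A shows that $y_n\to0$ and that $\Xi_n$ tends to $\Sigma(c_*)$ in Ces\`aro mean. Moreover $|\xi_n|=\cO(\sqrt{\log n})$ there, so all large $n$ are good.

Suppose that $n$ is large and good, and that $|\xi_{n+1}|\leq K_0\log(n+1)$. Both $\varphi_nX_{n+1}$ and $\varphi_n\varphi_n^t$ are blocks of $\Xi_{n+1}$. Thus \eqref{LOOP} gives
$$y_{n+1}-y_n=\frac1n\Bigl(h(y_n)+\mathcal H(y_n)\bigl(\Xi_{n+1}-\Sigma(c_n)\bigr)\Bigr)+\cO\Bigl(\frac{\log^4n}{n^2}\Bigr).$$
Here $\mathcal H(y)$ extracts these two blocks and multiplies the first by $T^{-1}$, and
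$$h(y)=\Bigl(T^{-1}\bigl(\gamma_i(c)\bigr)_{1\leq i\leq p},\ \bigl(\gamma_{i-j}(c)\bigr)_{1\leq i,j\leq p}-T\Bigr).$$
The field $h$ is smooth, $h(0)=0$, and
$$-Dh(0)=\mathcal M=\begin{pmatrix}M_p&0\\ *&I\end{pmatrix}.$$
Let $\mathcal L_c\Xi=F(c)\Xi F(c)^t$ and $N_{n+1}=\Xi_{n+1}-\dE[\Xi_{n+1}|\cF_n]$. Then
\begin{equation}\label{POIS}
(I-\mathcal L_{c_n})\bigl(\Xi_{n+1}-\Sigma(c_n)\bigr)=N_{n+1}+\mathcal L_{c_n}(\Xi_n-\Xi_{n+1}).
\end{equation}
With $\mathcal G(y)=\mathcal H(y)(I-\mathcal L_c)^{-1}$, define
$$Y_n=y_n+\frac1n\mathcal G(y_n)\mathcal L_{c_n}\Xi_n,\qquad \eta_{n+1}=\mathcal G(y_n)N_{n+1},$$
and put $\eta_{n+1}=0$ if $n$ is not good. Under the above suppositions, $Y_n-y_n=\cO(n^{-1}\log^2n)$, $\eta_{n+1}=\cO(\log^2n)$ and
\begin{equation}\label{SA}
Y_{n+1}=Y_n+\frac1n\bigl(h(Y_n)+\eta_{n+1}\bigr)+\cO\Bigl(\frac{\log^4n}{n^2}\Bigr),
\end{equation}
with deterministic constants. The $\eta_n$ are martingale differences, and
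$$\dE\bigl[|\eta_{n+1}|^2\,\big|\,\cF_n\bigr]\leq K(1+|\xi_n|^2)\mathbf 1_{\{n\text{ good}\}}.$$

\noindent{\bf Step 2. The upper bound.} Assume that $0<a<a'<\min(\lambda_p,1/2)$. For a suitable Euclidean norm, and after shrinking $\cU$, we have $\langle h(y),y\rangle\leq-a'|y|^2$ near $\cU$. Let $u_n=\sum_{k\geq n}\eta_{k+1}/k$. Doob's inequality and summation by parts give
\begin{equation}\label{TAIL}
\dE\Bigl[\sup_{n\geq N}n^{2a}|u_n|^2\,\Big|\,\cF_N\Bigr]\leq K\sum_{k\geq N}k^{2a-2}\log^2k,
\end{equation}
so that $n^au_n\to0$. As long as \eqref{SA} holds and $|u_n|\leq n^{-a}$, the vector $Z_n=Y_n+u_n$ satisfies
$$|Z_{n+1}|\leq\bigl(1-a'/n+K/n^2\bigr)|Z_n|+Kn^{-1-a}.$$
If this is the case from a large time $N$ up to time $n-1$, then
\begin{equation}\label{LOCK}
|y_n|\leq K_1\bigl(|y_N|(N/n)^a+n^{-a}\bigr),
\end{equation}
with $K_1$ independent of $N$. In particular, $y_n=\cO(n^{-a})$ on $\cE$.

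\medskip
\noindent{\bf Step 3. Positive probability.} Still assuming that $\lambda_p>0$, choose $\delta>0$ such that $\cU$ contains the ball of radius $2K_1\delta$. Let $\mathcal A_N=\{|y_N|<\delta,\ |\xi_N|<\log N\}$. For large $N$, by \eqref{TAIL}, the inequalities $|V_{n+1}|\leq\log n$ and $|u_n|\leq n^{-a}$ hold for all $n\geq N$ with conditional probability at least $1/2$ given $\cF_N$. If they do and $\mathcal A_N$ occurs, induction with \eqref{LOCK} shows that every $n\geq N$ is good and that $y_n\to0$.

It remains to show that $\dP(\mathcal A_N)>0$ for large $N$. The map from $(V_1,\ldots,V_N)$ to $(X_1,\ldots,X_N)$ is a triangular homeomorphism of $\dR^N$, and $\mathcal A_N$ is open. So it suffices to find one output sequence along which $y_n\to0$ and $\xi_n$ is bounded. We build it from blocks of length $2p+1$. The $j$th block is $b\,(1,x_j^t,0,\ldots,0)$, where
$$b^2=(2p+1)\gamma,\qquad x_j=\frac{c_*-c}{(1+|c_*-c|)\log(j+1)},$$
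and $c$ is the value of $c_n$ when the block starts. As $x_j\to0$, we have $T_n\to\gamma I_p$. By \eqref{LOOP}, the $j$th block moves $c$ by $(x_j+o(|x_j|))/j$. Since $\sum1/(j\log j)$ diverges, $c_n\to c_*$. Both $X_n$ and $\veps_n=X_n+c_{n-1}^t\varphi_{n-1}$ are bounded. Hence $\dP(\cE)>0$.

\medskip
\noindent{\bf Step 4. Lower bounds.} We first show that the noise cannot be avoided.

\begin{lem}\label{L-NOISE}
Let $(v_n)$, $(B_n)$, $(P_n)$ be adapted. Let $P\neq0$ be a deterministic linear map that depends only on the first block of $y$. Consider a subevent of $\cE$ on which $B_n\to I$, $P_n\to P$ and, eventually,
$$v_{n+1}=B_nv_n+\frac1nP_n\eta_{n+1}+b_n,\qquad (n+1)|B_nv_n|^2\geq n|v_n|^2,$$
with $\sum\sqrt n\,|b_n|<\infty$. Then $n|v_n|^2$ is almost surely unbounded on this subevent.
\end{lem}

\begin{proof}
The conditional covariance of $\eta_{n+1}$ is affine in $\Xi_n$, with coefficients continuous in $y_n$. On $\cE$, it therefore tends in Ces\`aro mean to the covariance of the corresponding variable $\eta^*$ for the stationary process frozen at $y=0$. Let $l\in\dR^p$ be nonzero. By \eqref{POIS}, the variance of the first block of $\eta^*$ in the direction $l$ is the asymptotic variance of $\gamma^{-1}n^{-1/2}\sum_{k\leq n}\sum_il_iX^*_{k-i}X^*_k$. By Bartlett's formula, it equals
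$$2\gamma^{-2}\int\Bigl(\sum_{i=1}^pl_i\Re z^i\Bigr)^2\Psi^2>0.$$
Thus $\varsigma^2=\dE|P\eta^*|^2>0$. The series of the centered variables $k^{-1}|P_k\eta_{k+1}|^2$ converges on our subevent, as their conditional variances are summable. Hence $\sum_{k\leq n}k^{-1}|P_k\eta_{k+1}|^2\sim\varsigma^2\log n$.

If $n|v_n|^2$ is bounded, its increments are eventually at least
$$2\,\frac{n+1}n\langle B_nv_n,P_n\eta_{n+1}\rangle+\frac1n|P_n\eta_{n+1}|^2-\cO\bigl(\sqrt n\,|b_n|\bigr).$$
The first terms form a martingale with bracket $\cO(\log n)$, which is therefore $o(\log n)$. So $n|v_n|^2\to\infty$, a contradiction.
\end{proof}

Suppose that $c_n-c_*=\cO(n^{-a})$ with $1/2<a<1$. The first block $v_n$ of $Y_n$ is then $\cO(n^{-a})$, and so is that of $h(Y_n)$. Lemma \ref{L-NOISE}, with $B_n=I$ and $b_n=\cO(n^{-1-a})$, shows that this has probability zero. With Step 2, this proves \eqref{RATE} when $\lambda_p\geq1/2$.

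In the two remaining cases, we split the space into spectral subspaces $E^-\oplus E^+$ of $\mathcal M$ and choose an exponent $a$ as follows.
\begin{itemize}
\item If $\lambda_p<0$, then $E^-$ corresponds to the eigenvalues with negative real part, and $a<0$ exceeds all these real parts.
\item If $0<\lambda_p<1/2$, then $E^-$ corresponds to the eigenvalues with real part $\lambda_p$, and $a\in(\lambda_p,1/2)$ is arbitrary.
\end{itemize}
The center-stable manifold theorem in the first case, and the strong stable manifold theorem in the second \cite{Shub}, provide a $C^3$ graph $y^-=G(y^+)$, tangent to $E^+$ at $0$ and locally invariant under $\dot y=h(y)$. Let $v(y)=y^--G(y^+)$. As $Dv(y)h(y)$ vanishes where $v$ does,
$$Dv(y)h(y)=-\mathcal M^-(y)v(y),$$
with $\mathcal M^-$ continuous and $\mathcal M^-(0)$ the restriction of $\mathcal M$ to $E^-$. At large good times, put $v_n=v(Y_n)$, $P_n=Dv(Y_n)$ and $B_n=I-\mathcal M^-(Y_n)/n$, and set them to zero otherwise. Taylor's formula and \eqref{SA} give
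\begin{equation}\label{VN}
v_{n+1}=B_nv_n+\frac1nP_n\eta_{n+1}+\cO\Bigl(\frac{\log^4n}{n^2}\Bigr).
\end{equation}
For a suitable Euclidean norm on $E^-$, small $\cU$ and large good $n$, we have $(n+1)^a|B_nv|\geq n^a|v|$ for all $v$. The projection $Dv(0)$ depends only on the first block of $y$, because $\mathcal M$ fixes the vectors whose first block vanishes. By Lemma \ref{L-NOISE}, $n|v_n|^2$ is unbounded on $\cE$.

Fix large $N$ and $L$. Let $\nu$ be the first $n\geq N$ such that $\sqrt n\,|v_n|\geq L$. Let $\nu'$ be the first $n\geq N$ which is not good or satisfies $\sum_{k\leq n}|\xi_k|^2>Nn$. Project \eqref{VN} on an $\cF_n$-measurable unit vector $e_n$ in the direction of $B_nv_n$. On $\{\nu<\infty,\ \nu'=\infty\}$ we obtain, for $n\geq\nu$,
$$n^a|v_n|\geq(L-K)\nu^{a-1/2}+\sum_{k=\nu}^{n-1}\frac{(k+1)^a}k\langle e_k,P_k\eta_{k+1}\rangle\mathbf 1_{\{k<\nu'\}}.$$
By summation by parts, this martingale has total bracket at most $KN\nu^{2a-1}$. Doob's inequality gives, for large $L$,
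$$\dP\bigl(\cE,\ \nu'=\infty,\ \liminf n^a|v_n|=0\bigr)\leq KN/L^2.$$
Let $L\to\infty$ and then $N\to\infty$. We conclude that $\liminf n^a|y_n|>0$ almost surely on $\cE$.

If $\lambda_p<0$, then $a<0$ and this contradicts $y_n\to0$, so $\dP(\cE)=0$. If $0<\lambda_p<1/2$, suppose that $c_n-c_*=\cO(n^{-a'})$ with $a<a'<1/2$. By \eqref{SA} and \eqref{TAIL}, the second block $Z'_n$ of $Y_n+u_n$ satisfies $Z'_{n+1}=(1-1/n)Z'_n+\cO(n^{-1-a'})$. Then $y_n=\cO(n^{-a'})$, again a contradiction. As $a$ and $a'$ can be taken arbitrarily close to $\lambda_p$, \eqref{RATE} follows. \qed

\app{D}{4}{PROOF OF THE POSITIVE REAL CONDITION}

We prove Theorem \ref{T-SPEC}. Let $J$ be the lower shift matrix of order $p$.

\medskip
\noindent{\bf Step 1. Expansion of $M_p$.} Write $B_p=\tau_pz^p\beta(z)$. The polynomial $\beta$ contains the powers $1,\ldots,q$, and $\|\beta\|_1=1$. Let
$$w(z)=A(1/z)\beta(z)=\sum_{k=1-q}^qw_kz^k,$$
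with $w_k=0$ for other $k$. Both $\beta$ and $w$ depend on $p$. By Lemma \ref{L-LARGE},
$$\bigl\|g-A(1+2B_p+\overline{B_p})\bigr\|_1=\cO(\tau_p^2).$$
The term $AB_p$ only has powers greater than $p$ and does not contribute to \eqref{DEFM}. Moreover, $[A\overline{B_p}]_{-k}=\tau_pw_{k-p}$. For $0<s<1$, conjugation by $\mathrm{diag}(s,\ldots,s^p)$ therefore turns $M_p$ into $A(sJ)+\Gamma$, where
\begin{equation}\label{PERT}
\Gamma_{i,p-l}=\frac{\tau_p}{s^p}\,s^{i+l}\bigl(w_{-i-l}+w_{i-l}+\cO(\tau_p)\bigr)
\end{equation}
uniformly in $1\leq i\leq p$ and $0\leq l<p$.

\medskip
\noindent{\bf Step 2. The lower bound.} For fixed $s\in(r,1)$, the norm of $\Gamma$ tends to zero. The matrix $A(sJ)$ is Toeplitz with symbol $A(sz)$, so its Hermitian part is bounded below by $\min_{|z|=s}\Re A(z)$. Letting $p\to\infty$ and then $s\to r$ gives $\liminf\lambda_p\geq\lambda_\infty$.

\medskip
\noindent{\bf Step 3. The perturbation is not degenerate.} Assume (H). By compactness, it suffices to prove that $\limsup\lambda_p\leq\lambda_\infty$ along any subsequence on which $\beta$ converges. Denote the limits by $\beta^\infty$ and $w^\infty$ and set, for $|z|<1$,
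$$\Omega(z)=\sum_{i\geq1}\sum_{l\geq0}\bigl(w^\infty_{-i-l}+w^\infty_{i-l}\bigr)z^{i+l}.$$
We claim that $\Omega$ is not identically zero. For $k>q$, its coefficient of index $k$ is the sum of the $w_j^\infty$ over all $j$ having the parity of $k$. If $\Omega$ vanished identically, then $w^\infty$, and hence $\beta^\infty$, would vanish at both $1$ and $-1$.

On the other hand, $A$ divides $B_p-1$. At a zero $z_1$ of $A$ of multiplicity $m$, the derivatives of $\beta$ of orders $0,\ldots,m-1$ thus agree with those of $z^{-p}/\tau_p$. If $|z_1|>1/r$, they all tend to zero. If $|z_1|=1/r$, then for $k\leq m-2$,
$$|\beta^{(k)}(z_1)|=\frac{|z_1|}{p+k}\,|\beta^{(k+1)}(z_1)|\to0.$$
By (H), $\beta^\infty$ has at least $q-2$ zeros outside the closed unit disc, counted with multiplicity, and it also vanishes at $0$. Being nonzero and of degree at most $q$, it cannot vanish at both $1$ and $-1$. This proves the claim.

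\medskip
\noindent{\bf Step 4. Choice of a point on the circle.} We use a theorem of Quine \cite{Quine}: if a nonconstant polynomial is not a polynomial in $z^m$ for any $m\geq2$, then only finitely many values are taken at two distinct points of the unit circle. It applies to $A(rz)$. Indeed, (H) excludes $m=2$, and $m\geq3$ would produce at least three zeros of modulus $1/r$.

Let $D=\{|z|\leq r\}$ and $\eta>0$. The set $A(D)\cap\{\Re\mu<\lambda_\infty+\eta\}$ has nonempty interior. Taking the leftmost point of $A(D)$ on each horizontal line which meets it, we obtain infinitely many boundary points of $A(D)$ with real part below $\lambda_\infty+\eta$. By the open mapping theorem, their preimages in $D$ lie on the circle $|z|=r$. After discarding finitely many of them, we find $z_0$ such that
$$|z_0|=r,\qquad \Re A(z_0)<\lambda_\infty+\eta,\qquad \Omega(z_0)\neq0,\qquad A'(z_0)\neq0,$$
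and $z_0$ is the only zero of $A-A(z_0)$ in $D$.

\medskip
\noindent{\bf Step 5. An eigenvalue close to $A(z_0)$.} We now take $s=\tau_p^{1/p}$ in \eqref{PERT}, so that $s\to r$ and $\tau_p/s^p=1$. Choose $p$th roots of unity $\zeta_p$ tending to $\zeta=z_0/r$. For $x$ in a compact subset of $\mathbb C$, set
$$z=s\zeta_pe^{x/p},\qquad \mu=A(z).$$
Then $z\to z_0$ and $(s/z)^p=e^{-x}$. For some $r'>r$ and all large $p$, the function
$$u\mapsto\frac1{A(u)-\mu}-\frac1{A'(z)(u-z)}$$
is analytic and uniformly bounded on $|u|\leq r'$. Hence $G=(A(sJ)-\mu I_p)^{-1}$ is lower triangular and, for some $\vartheta<1$,
$$G_{jk}=-\frac{(s/z)^{j-k}}{zA'(z)}+\cO(\vartheta^{\,j-k}),\qquad j\geq k.$$
These entries are uniformly bounded. By \eqref{PERT}, $|(\Gamma G)_{ik}|\leq Kt^i$ for some $K$ and $t<1$ independent of $p$. For fixed $i$ and $k$, dominated convergence gives
$$(\Gamma G)_{ik}\to-\frac{e^{-x}}{z_0A'(z_0)}\,\zeta^k\,r^i\sum_{l\geq0}\bigl(w^\infty_{-i-l}+w^\infty_{i-l}\bigr)z_0^l.$$
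This limiting infinite matrix has rank one, and its trace is $-e^{-x}\Omega(z_0)/(z_0A'(z_0))$.

Expand $\det(I_p+\Gamma G)$ as the sum of the principal minors of $\Gamma G$. By Hadamard's inequality, the minor with indices $i_1<\cdots<i_m$ is at most $K^mm^{m/2}t^{i_1+\cdots+i_m}$ in modulus. The sum of these bounds is at most $\sum_mm^{m/2}(K/(1-t))^m/m!$, which is finite. All the minors of order $m\geq2$ tend to zero. Therefore, locally uniformly in $x$,
$$\det(I_p+\Gamma G)\to1-e^{-x}\frac{\Omega(z_0)}{z_0A'(z_0)}.$$
The limit is a nonconstant entire function which has a zero. By Hurwitz's theorem, for all large $p$ the determinant vanishes at some $x_p$, with $(x_p)$ bounded. The corresponding $\mu$ is an eigenvalue of $A(sJ)+\Gamma$, hence of $M_p$, and it tends to $A(z_0)$. Thus $\limsup\lambda_p\leq\lambda_\infty+\eta$ for every $\eta>0$, which completes the proof. \qed

\end{document}
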